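# A short proof for the heteroscedasticity test of high-frequency data with jumps and microstructure noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Liu and Zhang (2020) test for constant volatility by comparing spot volatility estimates with realized volatility. We give a short proof that their statistic is asymptotically standard normal on the event of constant volatility and diverges off that event. The main step shows that, given the event, the normalized squared returns are close in total variation to independent chi-square variables. Lyapunov's theorem is then the only central limit theorem needed. Their theorems for continuous prices and for finite activity jumps follow in full, for a wider range of windows. For microstructure noise, a counterexample shows that the printed rate conditions are insufficient. We prove that theorem under a corrected rate condition, and also under the printed conditions when the noise variance is constant.

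## 1. Introduction

When a logarithmic price is modeled as an Itô semi-martingale, the first specification question is whether its volatility moves at all during the observation period. Tests based on high-frequency data can be found in Dette et al. (2006), Vetter and Dette (2012) and Christensen et al. (2018). Liu, Liu and Zhang (2020), hereafter LLZ, split the sample into short blocks and add up the squared differences between the blockwise and the overall volatility estimates.

Their proof is the only one we know for this statistic. It starts from central limit theorems for the integrated and the spot volatility estimators and ends with a martingale central limit theorem. For noisy data, the calculation is done again using the limit theory of Podolskij and Vetter (2009). The drift is discarded by a comparison of orders, and the null distribution is computed as if constant volatility had probability one.

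Our proof uses none of these limit theorems. Both the drift and the conditioning on the null event are absolutely continuous changes of measure. Such a change becomes invisible once the signs of the returns are forgotten, and the statistic does not see the signs. The null distribution can therefore be read off from a sum of independent, identically distributed variables. The behavior under the alternative needs only a variance bound and a Riemann sum.

The ingredients have earlier sources. Removing the drift by Girsanov's theorem is a device from Mykland and Zhang (2009). Our Lemma 1 is a total variation form of mixing in the sense of Rényi (1958), and its proof uses Ingster's second moment calculation with random signs (see Ingster and Suslina, 2003). The chi-square structure of returns under constant volatility is exploited for other tests by Bibinger et al. (2017) and Brutsche and Riepl (2026). The expansion of the square in our Lemma 3 also appears in LLZ. It is standard in the analysis of variance with many groups; see Boos and Brownie (1995) and, for a very similar block statistic, Görz and Fried (2025). Our contribution is to combine these ideas into one short argument for all three settings.

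Jumps are removed by the thresholding of Mancini (2009), and noise by the pre-averaging of Podolskij and Vetter (2009) and Jacod et al. (2009). We treat both as perturbations of one vector of squared returns, so the limit theorem is proved only once. Theorems 1 and 2 of LLZ are obtained at full strength. Their Theorem 3 is false as printed, and we prove a corrected version. All comparisons refer to their arXiv version of October 2020.

Section 2 states the results for the three settings, Section 3 concludes, and the Appendix contains the proofs.

## 2. Theoretical results

Processes are observed at the times $i/n$ in $[0,1]$, and $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$. All limits are taken as $n\to\infty$.

The three statistics of LLZ have a common form. Given a mesh $h$ and a block length $k$, both depending on $n$, let $N=\lfloor 1/h\rfloor$ and $m=\lfloor N/k\rfloor$. Let $I_1,\dots,I_m$ be adjacent blocks of $k$ consecutive indices in $\{1,\dots,N\}$, with union $I$. The usual choice is $I_j=\{(j-1)k+1,\dots,jk\}$. For $y\in\mathbb R^N$, define

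$$
V_j(y)=\frac1k\sum_{i\in I_j}y_i,\qquad R(y)=h\sum_{i=1}^Ny_i,\qquad \rho(y)=\Big(kh\sum_{j=1}^m\big(V_j(y)-R(y)\big)^2\Big)^{1/2},
$$

$$
\mathcal T(y)=\sqrt{\frac{kh}{2}}\sum_{j=1}^m\Big\{\frac{k\,(V_j(y)-R(y))^2}{2R(y)^2}-1\Big\},\tag{1}
$$

with $\mathcal T(y)=0$ if $R(y)=0$. When $y$ consists of rescaled squared returns, the $V_j(y)$ are the spot volatility estimators and $R(y)$ is the integrated volatility estimator.

### 2.1. Continuous semi-martingale

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathcal P)$ with Brownian motion $B$, let

$$
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s.\tag{2}
$$

Here $\sigma$ is adapted, continuous and strictly positive, and $b$ is progressively measurable with $\int_0^1b_s^2ds<\infty$ almost surely. Put

$$
IV=\int_0^1\sigma_s^2ds,\qquad\Omega^c=\{\sigma_t=\sigma_0\text{ for all }t\in[0,1]\},\qquad\Omega^v=\Omega\setminus\Omega^c.
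$$

Whenever we condition on an event, it is assumed to have positive probability. We write $z_{1-\alpha}$ for the $(1-\alpha)$-quantile of $N(0,1)$.

**Theorem 1.** *Let $X$ follow (2). Take $h=1/n$, $k=k_n$ and $y_i=n(\Delta_i^nX)^2$, where $k_n\to\infty$ and $k_n/n\to0$. Then:*

1. *$\rho(y)^2\to^p\int_0^1(\sigma_s^2-IV)^2ds$.*
2. *Under $\mathcal P(\cdot\mid\Omega^c)$, $\mathcal T(y)\to^dN(0,1)$.*
3. *For $0<\alpha<1$,*

$$
\mathcal P(\mathcal T(y)>z_{1-\alpha}\mid\Omega^c)\to\alpha,\qquad\mathcal P(\mathcal T(y)>z_{1-\alpha}\mid\Omega^v)\to1.
$$

Here $\mathcal T(y)$ is the statistic $\mathcal T^n(k_n)$ of LLZ. To see why it is asymptotically normal, suppose that $y_i/\sigma_0^2$ are independent $\chi_1^2$ variables and replace $R(y)$ by $\sigma_0^2$. The summands in (1) are then independent and identically distributed, with mean $0$ and variance $2+12/k$. Lemma 1 justifies the supposition and Lemma 3 the replacement.

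**Remark 1.** LLZ also assume that $\sigma$ is an Itô semi-martingale and, in parts 2 and 3, that $k_n^2/n\to0$. Neither is needed. Our condition on $b$ is weaker than the local boundedness invoked in their Appendix. Some such condition is necessary: if $\sigma=1$ and $b_t=t^{-0.9}$, then $y_1$ is of order $n^{0.8}$ and part 1 fails whenever $k_n^2/n\to0$.

### 2.2. Finite activity jump

Suppose that $Y=X+J$ is observed, where $J$ is a pure jump process with almost surely finitely many jumps on $[0,1]$. The jump times and sizes may depend on $X$ in any way.

**Assumption 1.** The threshold function $r$ is positive, and $r(x)\to0$ and $x\log(1/x)/r(x)\to0$ as $x\downarrow0$.

**Theorem 2.** *Let $X$ follow (2) and let Assumption 1 hold. Take $h=1/n$, $k=k_n$ and*

$$
y_i=n(\Delta_i^nY)^2\,\mathbf 1_{\{(\Delta_i^nY)^2\le r(1/n)\}}.
$$

*If $k_n\to\infty$ and $k_n/n\to0$, then conclusions 1–3 of Theorem 1 hold.*

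This is the statistic $\mathcal T^{n,Thr}(k_n)$ of LLZ. Their conditions $k_n^2/n\to0$ and $\sqrt{k_n/n}\,\log n\to0$ are not required. In particular, the windows $k_n\asymp\sqrt n$ of their simulations are admissible.

### 2.3. Market microstructure noise

Suppose instead that $Z=X+\epsilon$ is observed, with $\epsilon$ defined on an extension of the probability space.

**Assumption 2.** Given $\mathcal F$, the $\epsilon_t$ are independent and centered, with variances $q_t$. There is a finite $\mathcal F$-measurable variable that bounds $\mathbf E[\epsilon_t^8\mid\mathcal F]$ for all $t\in[0,1]$.

**Assumption 3.** The function $g$ is Lipschitz on $[0,1]$, with $g(0)=g(1)=0$ and $\int_0^1g^2>0$.

Both are implied by the corresponding assumptions of LLZ. For a pre-averaging length $p=p_n$, put

$$
\overline Z_i=\sum_{j=1}^pg(j/p)\,\Delta^n_{(i-1)p+j}Z,\qquad\varphi_n=\frac1p\sum_{j=1}^pg(j/p)^2.
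$$

**Theorem 3.** *Let $X$ follow (2) and let Assumptions 2 and 3 hold. Take $h=p_n/n$, $k=l_n$ and $y_i=\overline Z_i^{\,2}/(h\varphi_n)$, where*

$$
p_n^2/n\to\infty,\qquad l_n\to\infty,\qquad p_nl_n/n\to0.\tag{3}
$$

*Then conclusion 1 of Theorem 1 holds. Conclusions 2 and 3 hold if, in addition, either*

*(i) $n^3/p_n^5\to0$, or*

*(ii) $q_t$ does not depend on $t$.*

This is the statistic $\mathcal T^{n,Pre}(p_n,l_n)$ of LLZ. The last condition in (3) says that the blocks shrink, and is implicit in their part 1.

In parts 2 and 3, LLZ assume $\sqrt{nl_n}/p_n\to0$, together with $p_n^5/n^3\to0$ and $p_n^{3/2}/n\to0$ respectively. With $l_n\to\infty$ these conditions imply (3), so case (ii) contains their statement for noise of constant variance. The Lemma 1 on which their proof rests assumes the opposite rate, namely (i). The difference matters when the noise variance changes over time.

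**Proposition 1.** *Let $X=B$ and $g(x)=\min(x,1-x)$. Let $\epsilon_t=0$ for $t<1/2$, and let the remaining $\epsilon_t$ be independent standard normal variables, independent of $\mathcal F$. Take $p_n=\lfloor n^{0.52}\rfloor$ and $l_n=\lfloor n^{0.02}\rfloor$. Then the volatility is constant and all printed hypotheses of Theorem 3 of LLZ hold, but $\mathcal T(y)\to^p+\infty$.*

## 3. Conclusion

Under the null hypothesis, the test of LLZ reduces to an analysis of variance for independent chi-square variables. One lemma removes both the drift and the conditioning, after which jumps and noise require only elementary bounds. The argument also shows that the window restriction $k_n^2/n\to0$ is unnecessary. Noise of time-varying variance, on the other hand, calls for a stronger lower bound on the pre-averaging length than the printed one.

## Appendix

For $K>1$, replace $\sigma$ by $(\sigma\vee K^{-1})\wedge K$ and set $b$ to zero once $\int_0^tb_s^2ds$ reaches $K$, keeping $J$ and $\epsilon$. On events whose probability tends to one as $K\to\infty$, this changes neither $\sigma$ nor the data. We may thus assume that $K^{-1}\le\sigma\le K$ and $\int_0^1b_s^2ds\le K$.

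Since $\int_0^1(b_s/\sigma_s)^2ds$ is now bounded, Girsanov's theorem gives a probability $\mathcal Q$, equivalent to $\mathcal P$ with an $\mathcal F$-measurable density, under which

$$
W_t=B_t+\int_0^t(b_s/\sigma_s)\,ds
$$

is a Brownian motion. Then $X=X_0+\int\sigma\,dW$. From here on, $\mathbf E$ denotes expectation under $\mathcal Q$. By absolute continuity, $O_p$ and $o_p$ bounds under $\mathcal Q$ also hold under $\mathcal P$ and under $\mathcal P^c=\mathcal P(\cdot\mid\Omega^c)$.

In all three theorems $k\to\infty$ and $kh\to0$, so that $m\to\infty$, $kh\sim1/m$ and $N\sim km$. Define deterministic functions $w_i$ supported on $((i-1)h,ih]$ as follows. For Theorems 1 and 2, $w_i=\sqrt n$ on this interval. For Theorem 3, $w_i=g(j/p)/\sqrt{h\varphi_n}$ on its $j$th subinterval of length $1/n$. In both cases $\int w_i^2=1$. Set

$$
x_i=\int w_i\,dX,\qquad G_i=\int w_i\,dW.
$$

Under $\mathcal Q$ the $G_i$ are independent standard normal variables, and on $\Omega^c$ we have exactly $x_i=\sigma_0G_i$.

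We use two textbook facts (Revuz and Yor, 1999, Exercise IV.3.16 and Lemma V.3.1). The first is the exponential inequality for a continuous martingale that starts at zero and has quadratic variation at most $K^2$. It gives

$$
\mathcal Q(|x_i|>t)\le2e^{-t^2/(2K^2)}.\tag{4}
$$

The second is that the variables $\exp(\int f\,dW-\frac12\int f^2)$, with $f$ a deterministic step function, span a dense subspace of the square integrable functionals of $W$.

**Lemma 1.** *For any probability $\mathcal P'\ll\mathcal Q$, the total variation distance between the laws of $(G_1^2,\dots,G_N^2)$ under $\mathcal P'$ and under $\mathcal Q$ tends to zero.*

**Proof:** Let $\mathcal G_n$ be generated by $G_1^2,\dots,G_N^2$. We show that

$$
\mathbf E\,\big|\mathbf E[L\mid\mathcal G_n]-\mathbf EL\big|\to0\qquad\text{for every }L\in L^1(\mathcal Q).\tag{5}
$$

For $L=d\mathcal P'/d\mathcal Q$ this is the assertion. Conditioning on $W$, we may assume that $L$ is a functional of $W$. Since conditional expectations are linear contractions of $L^1$, it then suffices to take $L=\exp(\int f\,dW-\frac12\int f^2)$ with $f$ a step function.

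Put $\theta_i=\int fw_i$, so that $\theta_i^2\le h\|f\|_\infty^2$. The Gaussian variable $\int f\,dW-\sum_i\theta_iG_i$ is independent of the $G_i$, which gives $\mathbf E[L\mid G_1,\dots,G_N]=\prod_ie^{\theta_iG_i-\theta_i^2/2}$. Averaging over the signs of the $G_i$,

$$
\mathbf E[L\mid\mathcal G_n]=\prod_ie^{-\theta_i^2/2}\cosh(\theta_iG_i).
$$

This variable has mean $1$ and second moment

$$
\prod_i\cosh(\theta_i^2)\le\exp\Big(\frac12\sum_i\theta_i^4\Big)\le\exp\Big(\frac h2\|f\|_\infty^4\Big)\to1,
$$

which proves (5). $\Box$

Below, $\|\cdot\|$ is the Euclidean norm and $x^2=(x_i^2)_{i\le N}$.

**Lemma 2.** *If $h\|y-x^2\|^2\to^p0$, then $\rho(y)^2\to^p\int_0^1(\sigma_s^2-IV)^2ds$, and $\mathcal T(y)\to^p+\infty$ on $\Omega^v$.*

**Proof:** Let $\mu_i=\int w_i(s)^2\sigma_s^2\,ds$. The function $\rho$ is a seminorm, and

$$
\rho(z)\le\Big(kh\sum_jV_j(z)^2\Big)^{1/2}+|R(z)|.
$$

For $z=y-x^2$, both terms on the right are at most $\sqrt h\,\|z\|$ by the Cauchy–Schwarz inequality. For $z=x^2-\mu$, the $z_i$ are martingale differences by Itô's isometry and have bounded variances by (4). The two terms then have second moments $O(1/k)$ and $O(h)$. Hence $\rho(y)-\rho(\mu)$ and $R(y)-R(\mu)$ tend to zero in probability.

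Each $\mu_i$, and each $V_j(\mu)$, is a weighted average of the continuous function $\sigma^2$ over its time interval, and so equals a value of $\sigma^2$ there. Convergence of Riemann sums gives $R(\mu)\to IV>0$ and $\rho(\mu)^2\to\int_0^1(\sigma_s^2-IV)^2ds$. This integral is positive on $\Omega^v$. As $mh\le1/k\to0$, the divergence follows from

$$
\mathcal T(y)=\sqrt{\frac k{2h}}\Big(\frac{\rho(y)^2}{2R(y)^2}-mh\Big).\qquad\Box
$$

For the null hypothesis, define

$$
(Az)_j=\frac1{\sqrt{2k}}\sum_{i\in I_j}z_i,\qquad u_i=G_i^2-1,\qquad U=Au.
$$

Note that $\|Az\|\le\|z\|$. Under $\mathcal Q$, the $U_j$ are independent standardized $\chi_k^2$ variables, whose cumulant of order $s\ge2$ is $(s-1)!\,(2/k)^{s/2-1}$. Thus $U_j^2$ has mean $1$, variance $2+12/k$ and a bounded fourth moment. Lyapunov's theorem and Markov's inequality give

$$
\frac{\|U\|^2-m}{\sqrt{2m}}\to^dN(0,1),\qquad\sum_jU_j^4=O_p(m).\tag{6}
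$$

By Lemma 1, (6) also holds under $\mathcal P^c$.

**Lemma 3.** *Suppose that, under $\mathcal P^c$, $y_i=\lambda(1+z_i)$ for a random $\lambda=\lambda_n>0$, and*

$$
\Big|\sum_{i\le N}z_i\Big|+\Big|\sum_{i\in I}z_i\Big|=O_p(\sqrt N),\tag{7}
$$

$$
\|Az\|^2=\|U\|^2+o_p(\sqrt m).\tag{8}
$$

*Then $\mathcal T(y)\to^dN(0,1)$ under $\mathcal P^c$.*

**Proof:** Since $\mathcal T$ is scale invariant, take $\lambda=1$. By (7), $R=R(y)=1+O_p(N^{-1/2})$ and $\sum_j(Az)_j=O_p(\sqrt m)$. Put $c=\sqrt{k/2}\,(R-1)=O_p(m^{-1/2})$. Then

$$
\frac k2\sum_j(V_j(y)-R)^2=\|Az\|^2-2c\sum_j(Az)_j+mc^2=\|U\|^2+o_p(\sqrt m).
$$

Division by $R^2$ changes this by $O_p(m/\sqrt N)=o_p(\sqrt m)$. Therefore $\mathcal T(y)=(\|U\|^2-m)/\sqrt{2m}+o_p(1)$, and (6) applies. $\Box$

**Proof of Theorem 1:** **(1)** Here $y=x^2$, so Lemma 2 applies.

**(2)** Use Lemma 3 with $\lambda=\sigma_0^2$ and $z=u$. Chebyshev's inequality gives (7), and (8) is trivial.

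**(3)** The size follows from part (2) and the power from Lemma 2. $\Box$

**Proof of Theorem 2:** **(1)** By (4) and a union bound, $\max_ix_i^2=O_p(\log n)$. By Assumption 1, with probability tending to one, every increment without a jump is retained. For almost every path and all large $n$, each interval contains at most one jump, and the increments with a jump are bounded away from zero. They are therefore discarded. (This is Mancini's argument.) As the number of jumps is finite,

$$
\sum_i|y_i-x_i^2|=O_p(\log n),
$$

and Lemma 2 applies.

**(2)** On $\Omega^c$, take $\lambda=\sigma_0^2$ and $z=u+e$, where $e=(y-x^2)/\sigma_0^2$. The last display gives (7). Since $k^2m\ge km\sim n$, it also gives

$$
\sum_j|(Ae)_j|=O_p(\log n/\sqrt k)=o_p(m^{1/4}).
$$

By (6), $\max_j|U_j|=O_p(m^{1/4})$. Hence $\langle U,Ae\rangle$ and $\|Ae\|^2$ are both $o_p(\sqrt m)$. This proves (8), and Lemma 3 applies.

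**(3)** Combine part (2) with Lemma 2. $\Box$

**Proof of Theorem 3:** Write $\mathbf E'$ for expectation given $\mathcal F$, which is the same under $\mathcal P$, $\mathcal Q$ and $\mathcal P^c$. Let $C$ denote finite $\mathcal F$-measurable variables not depending on $n$ or $i$. Put

$$
\delta=n/p^2\to0,\qquad\eta_i=\frac{\overline\epsilon_i}{\sigma_0\sqrt{h\varphi_n}},\qquad a_i=\mathbf E'\eta_i^2,
$$

so that $y_i=(x_i+\sigma_0\eta_i)^2$. Summation by parts gives

$$
\overline\epsilon_i=\sum_{j=0}^{p-1}\Big\{g\Big(\frac jp\Big)-g\Big(\frac{j+1}p\Big)\Big\}\,\epsilon_{((i-1)p+j)/n}.
$$

Different $i$ involve disjoint sets of noise variables, so the $\eta_i$ are independent and centered given $\mathcal F$. Each is a sum of $p$ noise variables with weights bounded by $C\sqrt{\delta/p}$. Its conditional cumulant of order $s$, for $2\le s\le8$, is therefore bounded by $Cp(\delta/p)^{s/2}$. Consequently,

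$$
a_i\le C\delta,\qquad\mathbf E'\eta_i^8\le C\delta^4,\qquad|\mathbf E'\eta_i^3|+|\mathbf E'\eta_i^4-3a_i^2|\le Cp^{-1/2}.\tag{9}
$$

**(1)** By (9) and (4), $h\,\mathbf E'\|y-x^2\|^2\le C\delta h\sum_i(1+x_i^2)\to^p0$. Lemma 2 applies.

**(2)** Work under $\mathcal P^c$. In case (i) let $a=0$, and in case (ii) let $a$ be the common value of the $a_i$. Put $d_i=a_i-a$. In case (i), $\|d\|^2\le CN\delta^2\le Cn^3/p^5$, and in case (ii), $d=0$. So $\|d\|\to0$ and $a\to0$ in both cases. We have $y_i=\lambda(1+z_i)$ with

$$
\lambda=\sigma_0^2(1+a),\qquad z=\frac{u+\xi+d}{1+a},\qquad\xi_i=2G_i\eta_i+\eta_i^2-a_i.
$$

Given $\mathcal F$, the $\xi_i$ are independent and centered, with $\mathbf E'\xi_i^4\le C\delta^2(1+G_i^4)$. Condition (7) follows from Chebyshev's inequality for $u$ and $\xi$, and from the Cauchy–Schwarz inequality for $d$.

To check (8), let $D=A\xi$. The $D_j$ are conditionally independent and centered, and

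$$
\sum_j\mathbf E'D_j^4\le\frac1k\sum_{i\in I}\mathbf E'\xi_i^4=O_p(m\delta^2).
$$

By (6) and the Cauchy–Schwarz inequality, the conditional variance of $\|U+D\|^2$ is at most

$$
\sum_j\big(8U_j^2\,\mathbf E'D_j^2+2\,\mathbf E'D_j^4\big)=O_p(m\delta)=o_p(m).
$$

Its conditional mean is $\|U\|^2+M$, where $M=(2k)^{-1}\sum_{i\in I}\mathbf E'\xi_i^2$. We claim that

$$
M=m(2a+a^2)+o_p(\sqrt m).\tag{10}
$$

In case (i), this holds because $M=O_p(m\delta)$ and $m\delta^2\le N\delta^2\to0$. In case (ii),

$$
\mathbf E'\xi_i^2=4a+2a^2+4au_i+4G_i\,\mathbf E'\eta_i^3+(\mathbf E'\eta_i^4-3a^2).
$$

By (9), the last three terms contribute $O_p(\delta\sqrt m+m/\sqrt p)$ to $M$. This is $o_p(\sqrt m)$ since $m/p\le\delta$, which proves (10).

Chebyshev's inequality given $\mathcal F$ now yields

$$
\|U+D\|^2=m(1+a)^2+(\|U\|^2-m)+o_p(\sqrt m).
$$

Adding $Ad$, of norm $o_p(1)$, to $U+D$, of norm $O_p(\sqrt m)$, changes the left side by $o_p(\sqrt m)$. Dividing by $(1+a)^2$ and using $\|U\|^2-m=O_p(\sqrt m)$ and $a\to0$, we obtain (8). Lemma 3 applies.

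**(3)** Combine part (2) with Lemma 2. $\Box$

**Proof of Proposition 1:** The noise variance is càdlàg and $\mathbf E[Z_t^8\mid\mathcal F]$ is locally bounded, as LLZ require. The three printed rate conditions hold, since

$$
\sqrt{nl_n}/p_n\asymp n^{-0.01},\qquad p_n^5/n^3\asymp n^{-0.4},\qquad p_n^{3/2}/n\asymp n^{-0.22}.
$$

The $y_i$ are independent. Apart from at most one boundary index, they have the law of $\lambda\chi_1^2$, with $\lambda=1$ before time $1/2$ and $\lambda=1+a$ after it. Here $a\sim12n/p^2\asymp n^{-0.04}$. Thus $R=R(y)=1+a/2+O_p(N^{-1/2})$, and $N^{-1/2}=o(a)$.

Choose $m'=m/2+O(1)$ blocks lying entirely in each half. In either half, the mean $\overline V$ of the chosen $V_j=V_j(y)$ is $\lambda+O_p(N^{-1/2})$, so $|\overline V-R|=(a/2)(1+o_p(1))$. Summing over the chosen blocks of that half, and applying (6) to their standardized chi-square variables, gives

$$
\begin{aligned}
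\frac k2\sum_j(V_j-R)^2&=\frac k2\sum_j(V_j-\overline V)^2+\frac{km'}2(\overline V-R)^2\\
&=\lambda^2m'+O_p(\sqrt m)+\frac{km'a^2}8(1+o_p(1)).
\end{aligned}
$$

Add the two halves and note that

$$
m'\{1+(1+a)^2\}\ge2m'(1+a/2)^2=mR^2+O_p(\sqrt m).
$$

The omitted blocks contribute nonnegative squares. Hence

$$
\mathcal T(y)\ge\frac{\sqrt m\,ka^2}{8\sqrt2}(1+o_p(1))-O_p(1),
$$

and $\sqrt m\,ka^2\asymp n^{0.23+0.02-0.08}=n^{0.17}\to\infty$. $\Box$
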